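\documentclass[oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\qs}{q_\star}
\newcommand{\Ls}{\Lambda_\star}
\newcommand{\Band}{\mathrm{Band}}
\newcommand{\cp}{\mathrm{Cap}}

\begin{document}

\title[Bands and temperature chaos under Condition M]{A short proof of the band decomposition and of temperature chaos for mixed spherical spin glasses at low temperature, under Condition M}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben Arous, Subag and Zeitouni described the Gibbs measure, at sufficiently low temperature, of the mixed spherical $p$-spin models without external field that satisfy their Condition~M. The measure is carried by thin bands around subexponentially many deep critical points on an inner sphere, these bands are nearly orthogonal pure states (up to reflection), and there is chaos in temperature. We give a short proof of these theorems under the same hypotheses. It uses only the Kac--Rice formula, Gaussian concentration, and the limiting spectrum and norm of a GOE matrix. The Gibbs measure is analyzed from the critical points of a single sphere, and chaos is obtained by perturbing the radial derivative at one critical point.
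\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the low temperature Gibbs measure of the spherical spin glass with Hamiltonian
\[
H_N(\boldsymbol\sigma)=\sum_{p\ge2}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^NJ^{(p)}_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad|\boldsymbol\sigma|\le\sqrt N .
\]
The disorder $J$ consists of independent standard Gaussians, and the numbers $\gamma_p\ge0$ decay exponentially. We put $\nu(t)=\sum_p\gamma_p^2t^p$ and assume $\nu(1)=1$. The model is \emph{mixed} if at least two of the $\gamma_p$ are positive. It is convenient to change scale and sign, and to work with
\[
h(v)=-H_N(\sqrt Nv)/N,\qquad \E\, h(v)h(v')=\nu(v\cdot v')/N,\qquad |v|,|v'|\le1 .
\]
Deep minima of $H_N$ become high maxima of $h$, and overlaps become inner products on the unit sphere $S\subset\R^N$. With $d\sigma$ the uniform probability measure on $S$, the Gibbs measure is
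\[
G_{N,\beta}(A)=Z(A)/Z(S),\qquad Z(A)=\int_Ae^{N\beta h(\sigma)}d\sigma .
\]

The mean number of critical points was computed in \cite{ABC,ABA}. For pure models, Subag \cite{S1,S2} computed the second moment and showed that at low temperature $G_{N,\beta}$ concentrates on bands around the deepest critical points. Ben Arous, Subag and Zeitouni \cite{BSZ} treated a class of mixed models that contains the small perturbations of the pure models with $p\ge3$. They found that the bands must be centered at critical points on an inner sphere, and that these models exhibit temperature chaos. Other spherical models with temperature chaos were found by Chen and Panchenko \cite{CP}.

Parts of this picture have since been obtained in other settings. For generic mixtures, Subag \cite{S3} and Dembo and Subag \cite{DS} locate the pure states using the Parisi formula and ultrametricity. Huang and Sellke \cite{HS} find the ground state of strictly 1-RSB models by a truncated second moment and interpolation bounds. Sellke \cite{Se} describes the deep level sets of even models without full RSB near overlap $1$, also by interpolation. See \cite{S4} for a survey. Our aim is a short and elementary proof of the four main theorems of \cite{BSZ}. We use no result from the papers just mentioned.

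\subsection{Main results}

Let $q\in(0,1]$. We call $n\in S$ \emph{$q$-critical} if it is a critical point of $h(q\,\cdot)$ on $S$. The corresponding point in \cite{BSZ} is $q\sqrt Nn$. The \emph{type} of $n$ at radius $q$ is
\[
z=(u,x)=\big(h(qn),\,n\cdot\nabla h(qn)\big).
\]
For fixed $n$ the type has covariance $\Sigma_q/N$, where
\[
\Sigma_q=\begin{pmatrix}\nu(q^2)&q\nu'(q^2)\\ q\nu'(q^2)&q^2\nu''(q^2)+\nu'(q^2)\end{pmatrix}.
\]
Let $\Omega(y)=\int\log|y-\lambda|\,d\mu_{\rm sc}(\lambda)$, with $\mu_{\rm sc}$ the semicircle law on $[-2,2]$. Explicitly,
\begin{equation}\label{Omega}
\Omega(y)=\tfrac{y^2}4-\tfrac12\quad(|y|\le2),\qquad\Omega\big(\pm(w+\tfrac1w)\big)=\tfrac{w^2}2-\log w\quad(0<w\le1).
\end{equation}
Put $s_q=\sqrt{\nu''(q^2)}$ and $s=s_1$. The \emph{complexity} is
\[
\Theta_q(z)=\frac12+\frac12\log\frac{q^2\nu''(q^2)}{\nu'(q^2)}-\frac12z^T\Sigma_q^{-1}z+\Omega\Big(\frac x{qs_q}\Big).
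\]
Let $z_0(q)=(E_0(q),x_0(q))$ be the point of $\{\Theta_q\ge0\}$ with the largest first coordinate (see Lemma~\ref{lem:Theta}). We omit the argument $q$ when it equals $1$.

Now take $n_1,n_2\in S$ with overlap $r\in(-1,1)$, and let $\mathbf z=(z_1,z_2)$ be their types at radii $q_1,q_2$. Let $\Sigma(r)/N$ be the covariance of $\mathbf z$ given the spherical gradients of $h(q_i\,\cdot)$ at $n_i$, $i=1,2$. The matrix $\Sigma(r)$ does not depend on $N$. The \emph{pair complexity} is
\[
\Psi_{q_1,q_2}(r,\mathbf z)=1+\frac12\log\frac{(1-r^2)q_1^2q_2^2\nu''(q_1^2)\nu''(q_2^2)}{\nu'(q_1^2)\nu'(q_2^2)-\nu'(q_1q_2r)^2}-\frac12\mathbf z^T\Sigma(r)^{-1}\mathbf z+\sum_{i=1,2}\Omega\Big(\frac{x_i}{q_is_{q_i}}\Big).
\]
Set $\Psi^0(r)=\Psi_{1,1}(r,z_0,z_0)$, extended to $r=\pm1$ by taking limits. Finally, writing $\nu',\nu''$ for the derivatives at $1$, the model is \emph{pure-like} if\footnote{This is the definition of \cite{ABA}. The arXiv text of \cite{BSZ} prints the factor $\nu''-\nu'$ as $\nu''+\nu'$. That would be a stronger assumption, so both readings are covered.}
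\[
\mathcal G(\nu):=\log\frac{\nu''}{\nu'}-\frac{(\nu''-\nu')(\nu''-\nu'+\nu'^2)}{\nu''\nu'^2}>0 .
\]

\medskip\noindent\textbf{Condition M} \cite{BSZ}\textbf{.} The model is mixed and pure-like, $(\Psi^0)''(0)<0$, and $0$ is the only maximizer of $\Psi^0$ on $[-1,1]$.
\medskip

\begin{thm}[Ground state]\label{thm:GS}
Under Condition M, $\max_Sh\to E_0$ almost surely.
\end{thm}

To describe the Gibbs measure, define
\begin{gather*}
\CC_q(\epsilon)=\{n\ q\text{-critical}:\ |h(qn)-E_0(q)|<\epsilon\},\qquad
\Band_q(n,\epsilon)=\{\sigma\in S:\ |\sigma\cdot n-q|\le\epsilon\},\\
\xi_q(t)=\nu\big(q^2+(1-q^2)t\big)-\nu(q^2)-(1-q^2)\nu'(q^2)t,\\
\Lambda(q)=\beta E_0(q)+\tfrac12\log(1-q^2)+\tfrac12\beta^2\xi_q(1).
\end{gather*}
For large $\beta$, let $\qs=\qs(\beta)$ be the critical point of $\Lambda$ closest to $1$ (see Section~\ref{sec:lower}). This is the radius used in \cite{BSZ}. The main theorem is the following.

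\begin{thm}[Support of the Gibbs measure]\label{thm:support}
Under Condition M there are $\beta_0$ and a positive sequence $\epsilon_N\to0$ such that, for all $\beta\ge\beta_0$,
\begin{enumerate}
\item $\displaystyle\lim_{N\to\infty}\tfrac1N\log\E|\CC_{\qs}(\epsilon_N)|=0$;
\item $\displaystyle\lim_{N\to\infty}\E\, G_{N,\beta}\Big(\bigcup_{n\in\CC_{\qs}(\epsilon_N)}\Band_{\qs}(n,\epsilon_N)\Big)=1$.
\end{enumerate}
\end{thm}

In the next two theorems, $\delta>0$ and the positive sequences $\epsilon_N,\epsilon'_N\to0$ are arbitrary.

\begin{thm}[Purity and orthogonality of states]\label{thm:states}
Assume Condition M and $\beta\ge\beta_0$. Let $\sigma,\sigma'$ be independent samples from $G_{N,\beta}$. With probability tending to $1$, for all $n\in\CC_{\qs}(\epsilon_N)$ and $n'\in\CC_{\qs}(\epsilon_N)\cup\{-n\}$ such that $\sigma\in\Band_{\qs}(n,\epsilon_N)$ and $\sigma'\in\Band_{\qs}(n',\epsilon_N)$,
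\[
\big|\sigma\cdot\sigma'-\qs^2(\mathbf 1_{n'=n}-\mathbf 1_{n'=-n})\big|\le\delta .
\]
\end{thm}

\begin{thm}[Temperature chaos]\label{thm:chaos}
Assume Condition M. Let $\beta,\beta'\ge\beta_0$ be distinct, and put $\qs'=\qs(\beta')$. Let $\sigma,\sigma'$ be independent samples from $G_{N,\beta}$ and $G_{N,\beta'}$. Then the probability that $|\sigma\cdot\sigma'|>\delta$, while $\sigma\in\Band_{\qs}(n,\epsilon_N)$ and $\sigma'\in\Band_{\qs'}(n',\epsilon_N')$ for some $n\in\CC_{\qs}(\epsilon_N)$ and $n'\in\CC_{\qs'}(\epsilon'_N)$, tends to $0$. In particular, by Theorem~\ref{thm:support}, $\sigma\cdot\sigma'\to0$ in probability.
\end{thm}

Condition M is assumed from now on. We do not revisit the separate question, treated in \cite{BSZ}, of which models satisfy it.

\section{Outline of proofs}

\subsection{One radius suffices}
As in \cite{S2,BSZ}, we cover a deep level set by caps around critical points and sum their weights by the Kac--Rice formula. In a mixed model, the field on a section $\{\sigma\cdot n=r\}$ around a $q$-critical point has a linear part unless $r=q$. To avoid this term, \cite{BSZ} constructs a path of critical points through the radii near $1$ and moves the center of the section along it.

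We keep the center fixed at radius $\qs$. For $1-r=O(1/\beta)$, using the wrong center changes the annealed exponent of a section by only $O(\beta(r-\qs)^2)$, whereas $\Lambda$ has curvature of order $\beta^2$. So a first moment controls the inner part of each cap. The outer part is bounded by one Gaussian integral. The matching lower bound is a plain second moment on the section $r=\qs$.

\subsection{Chaos from a perturbation}
The main point in Theorem~\ref{thm:chaos} is that one cap cannot contain near ground states at two radii $q'<q$. Lower the radial derivative at a deep $q$-critical point by $\lambda$. This costs $O(\lambda^2)$ in complexity, because $x_0(q)$ maximizes $\Theta_q(E_0(q),\cdot)$. It raises the nearby field at radius $q'$ by an amount of order $\lambda$. If the field there already reached $E_0(q')$, this would produce more high $q'$-critical points than the first moment allows.

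\subsection{A comparison with earlier arguments}
Besides the paths of critical points, the proof in \cite{BSZ} uses the explicit joint law of two Hessians, an analysis of $\Psi$ as $r\to\pm1$, the large deviation principle for the GOE spectrum, the low temperature free energy of the $2$-spin model, and the fluctuation theorem of Baik and Lee \cite{BL}. None of these is needed here, nor is any interpolation bound.

Several ideas are borrowed. The function $\Lambda$, the choice of $\qs$, and the argument for $E_0'=x_0$ come from \cite{BSZ}. The passage from a second moment to the ground state by concentration follows \cite{S1}. Counting only points that dominate their caps is a simple relative of the truncation in \cite{HS}. Determinants are bounded through concentration of a regularized logarithm, as in \cite{BBM}. Critical points at two radii are also compared by counting in \cite{BSZ}, there through $\Psi$ near $r=1$. In physics, chaos in these models is attributed to level crossings; see for example \cite{RY}.

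\section{Critical points: notation and moment estimates}\label{sec:crit}

Constants $C,c>0$ depend only on $\nu$, unless a subscript says otherwise. An event holds \emph{with overwhelming probability} (w.o.p.) if for large $N$ it fails with probability at most $e^{-aN}$, where $a>0$ may depend on all fixed parameters. We use three standard facts.

\smallskip
(F1) \emph{Concentration.} A $K$-Lipschitz function $F$ of $J$ satisfies $\E e^{t(F-\E F)}\le e^{K^2t^2/2}$ for all real $t$ \cite[Section 2.3]{AGZ}. This remains true after conditioning on finitely many linear functionals of $J$. Maxima of $h$ and of its derivatives, and $\frac1N\log$ of integrals of $e^{N\beta h}$, have $K=O(N^{-1/2})$. So if such a quantity exceeds a level with probability $e^{-o(N)}$, it exceeds any lower level w.o.p.

(F2) \emph{The GOE.} Let $\mathbf M$ be a GOE matrix of size $N-O(1)$ with off-diagonal variance $1/N$. Then $\E\|\mathbf M\|\to2$, and $\frac1N\E\operatorname{tr}f(\mathbf M)\to\int f\,d\mu_{\rm sc}$ for Lipschitz $f$ \cite[Section 2.1]{AGZ}. By (F1) it follows that for $y>2$ and $\delta>0$, w.o.p.\ $\mathbf M<y$ and $\det(y-\mathbf M)\ge e^{N(\Omega(y)-\delta)}$, locally uniformly in $y$.

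(F3) \emph{The Kac--Rice formula} \cite[Chapter 6]{AW}. Let $X$ be a smooth vector field on a Riemannian manifold, depending linearly on $h$, such that each $X(t)$ has a density $\varphi_t$. For measurable $F\ge0$,
\[
\E\sum_{t:\,X(t)=0}F(t,h)=\int\varphi_t(0)\,\E\big[|\det\nabla X(t)|\,F(t,h)\,\big|\,X(t)=0\big]dt .
\]
(The usual statement for continuous $F$ implies this one, since both sides are integrals of $F$ against measures.)
\smallskip

The bounds supplied by (F1) and (F2) are uniform over compact sets of parameters. Accordingly, all error terms and rates in Sections~\ref{sec:crit}--\ref{sec:upper} are uniform in $q$ near $1$ and in $\beta$ in bounded sets. This is used only to make $\epsilon_N$ independent of $\beta$.

\subsection{The conditional law}

The values and gradients of $h$ at two linearly independent points form a nondegenerate Gaussian vector. To see this, choose linear coordinates in which the points are $e_1,e_2$, and take $p>p'$ with $\gamma_p\gamma_{p'}>0$. Since $p\ge3$, the monomials $v_1^p$, $v_1^{p'}$ and $v_1^{p-1}v_j$ ($j\ne1$) have zero value and gradient at $e_2$. Their values and gradients at $e_1$ span $\R^{N+1}$. The same holds with the two points exchanged. In particular, $\Sigma_q$ and $\Sigma(r)$ are invertible.

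Fix $n\in S$, and let $W$ be the Euclidean Hessian of $h$ at $qn$, restricted to $n^\perp$. Differentiating the covariance shows that $W$, the type $z$ and the spherical gradient of $h(q\,\cdot)$ at $n$ are independent. The gradient has covariance $q^2\nu'(q^2)I/N$, and $W$ has the law of $s_q\mathbf M$. The spherical Hessian is $q^2(W-x/q)$.

Let $\PP_{q,z}$ be the law of $h$ given that $n$ is $q$-critical with type $z$. Under it,
\begin{equation}\label{mean}
h(v)=\mu_z(v\cdot n)+\tilde h(v),\qquad\mu_z(r)=k(r)^T\Sigma_q^{-1}z,\qquad k(r)=\big(\nu(qr),\,r\nu'(qr)\big),
\end{equation}
where $\tilde h$ is centered and its law does not depend on $z$. Note that $\mu_z(q)=u$ and $\mu_z'(q)=x$. If $v\cdot n=v'\cdot n=r$, Gaussian regression gives
\begin{equation}\label{cov}
N\,\E\,\tilde h(v)\tilde h(v')=\nu(v\cdot v')-k(r)^T\Sigma_q^{-1}k(r)-\frac{\nu'(qr)^2}{\nu'(q^2)}(v\cdot v'-r^2).
\end{equation}

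Let $\|h\|$ be the largest operator norm of a derivative of $h$ of order at most $3$ on the unit ball. By a net argument, the tensor $J^{(p)}$ has expected operator norm at most $Cp\sqrt N$. Hence $\E\|h\|\le C\sum\gamma_pp^4$, and $\E\|\tilde h\|\le\E\|h\|$ by Jensen's inequality. By (F1) there is $L=L(\nu)$ such that
\begin{equation}\label{L}
\PP(\|h\|>L)\le e^{-N},\qquad\PP_{q,z}(\|h\|>L)\le e^{-N}\quad\text{for }q\ge\tfrac12,\ |z-z_0|\le1 .
\end{equation}

\subsection{The complexity}

\begin{lem}\label{lem:Theta}
The point $z_0(q)$ is unique and is smooth in $q$ near $1$, and $x_0>2s$. We have $\Theta_q(z_0(q))=0$ and $\nabla\Theta_q(z_0(q))=(-\kappa_q,0)$ with $\kappa_q>0$. For $q$ near $1$ and all $z\in\R^2$,
\begin{equation}\label{concave}
\Theta_q(z)\le-\kappa_q\big(u-E_0(q)\big)-c|z-z_0(q)|^2 .
\end{equation}
\end{lem}

\begin{proof}
As the model is mixed, $\nu'(q^2)<q^2s_q^2$. So $\Theta_q(0)>0$ and $(\Sigma_q)_{22}<2q^2s_q^2$. Since $z^T\Sigma_q^{-1}z\ge x^2/(\Sigma_q)_{22}$, the form $\frac12z^T\Sigma_q^{-1}z-x^2/(4q^2s_q^2)$ is positive definite. By \eqref{Omega}, $\Omega(y)-y^2/4$ is $C^1$ and concave. Therefore $\Theta_q$ is strongly concave on all of $\R^2$, with a positive maximum. This gives uniqueness, the value and gradient at $z_0(q)$, and \eqref{concave}.

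Next, $z^T\Sigma_1^{-1}z=u^2+(x-\nu'u)^2/\det\Sigma_1$. Thus
\[
\partial_x\Theta_1(u,2s)=\frac1s-\frac{2s-\nu'u}{\nu''+\nu'-\nu'^2}.
\]
This increases in $u$ and vanishes at $E_\infty=(\nu''-\nu'+\nu'^2)/(\nu's)$. Substitution gives $\Theta_1(E_\infty,2s)=\mathcal G(\nu)/2>0$. Hence $E_0>E_\infty$, so $\partial_x\Theta_1(E_0,2s)>0$, and $x_0>2s$ by concavity. In particular $\Theta_q(z)$ is smooth near $(q,z)=(1,z_0)$. The implicit function theorem applies to $\Theta_q=\partial_x\Theta_q=0$, whose Jacobian is $-\kappa_q\partial_x^2\Theta_q\ne0$.
\end{proof}

\subsection{First and second moments}

Below, weights $F(n,h)\ge0$ and properties $\mathcal A$ of $(n,h)$ are invariant under simultaneous rotation of $n$ and $h$.

\begin{lem}\label{lem:KR}
Let $D$ be a Borel subset of a fixed compact set $D_0\subset\R^2$.
\begin{enumerate}
\item[(a)] For each $\alpha>1$, summing over the $q$-critical points with type in $D$,
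\[
\E\sum F(n,h)\le e^{o(N)}\sup_{z\in D}e^{N\Theta_q(z)}\|F\|_{L^\alpha(\PP_{q,z})}.
\]
For any $K$, the mean number of $q$-critical points with type outside a large enough ball is at most $e^{-KN}$.
\item[(b)] Suppose that $D_0\subset\{x>2s\}$ and $\PP_{q,z}(\mathcal A)\ge\frac12$ on $D$. The mean number of $q$-critical points with type in $D$ and property $\mathcal A$ is at least $e^{-o(N)}\int_De^{N\Theta_q(z)}dz$.
\item[(c)] Let $D'\subset(-1,1)\times\R^4$ be compact. The mean number of pairs of a $q_1$-critical and a $q_2$-critical point with $(r,\mathbf z)\in D'$ is at most $\exp(N\sup_{D'}\Psi_{q_1,q_2}+o(N))$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\omega_q(x)=\log s_q+\Omega(x/(qs_q))$. The area of $S$ is $(2\pi e/N)^{N/2}e^{o(N)}$, so (F3) reads
\begin{equation}\label{KR1}
\E\sum F=e^{o(N)}\int_De^{N(\Theta_q(z)-\omega_q(x))}\,\E_{q,z}\big[|\det(x/q-W)|\,F\big]dz .
\end{equation}
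For pairs, the overlap has density proportional to $(1-r^2)^{(N-3)/2}$. The derivatives of $h$ at $q_1n_1$ and $q_2n_2$ in the $N-2$ directions orthogonal to both points form independent pairs, with variances $\nu'(q_i^2)/N$ and covariance $\nu'(q_1q_2r)/N$. They are independent of the field on the plane of $n_1,n_2$, where the two tangential derivatives have density $e^{o(N)}$ at $0$. So the mean number in (c) is
\begin{equation}\label{KR2}
e^{o(N)}\int_{D'}e^{N(\Psi_{q_1,q_2}(r,\mathbf z)-\omega_{q_1}(x_1)-\omega_{q_2}(x_2))}\,\E'\prod_{i=1,2}|\det(x_i/q_i-W_i)|\,dr\,d\mathbf z ,
\end{equation}
where $\E'$ is conditional on both points being critical with the given types.

We claim that under either conditioning, for each fixed $m$,
\begin{equation}\label{det}
\|\det(x/q-W)\|_{L^m}\le e^{N\omega_q(x)+o(N)} .
\end{equation}
Bound $\log|\det(x/q-W)|$ by $\Phi(W)=\frac12\log\det((x/q-W)^2+\epsilon^2)$. This function is $\sqrt N/\epsilon$-Lipschitz in the Frobenius norm, and $W$ is $C/\sqrt N$-Lipschitz in $J$. By (F1), the logarithm of the left side of \eqref{det} exceeds the conditional mean of $\Phi$ by at most $Cm/\epsilon^2$. By (F2), the unconditional mean of $\Phi/N$ has a limit, which decreases to $\omega_q(x)$ as $\epsilon\downarrow0$, locally uniformly by Dini's theorem.

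Conditioning at one point does not affect $W$. For two points, let $g\in\R^{2N+2}$ be the standardized vector of values and gradients. It is conditioned to equal some $g_0$ with $|g_0|^2=N\mathbf z^T\Sigma(r)^{-1}\mathbf z=O(N)$. Write $W=W^\perp+Tg$, with $W^\perp$ independent of $g$ and $\|T\|\le C/\sqrt N$. Conditioning replaces $g$ by $g_0$, and $\E\|T(g-g_0)\|_{\rm F}^2=O(1)$. So it changes the mean of $\Phi$ by $O(\sqrt N/\epsilon)$, and \eqref{det} follows.

H\"older's inequality now gives (c) and the first part of (a). The second part follows from \eqref{KR1}, which holds for unbounded $D$ too, and the bound $\E|\det(x/q-W)|\le(C+C|x|)^N$. For (b), note that by (F2), $\det(x/q-W)\ge e^{N\omega_q(x)-o(N)}$ with probability at least $3/4$.
\end{proof}

\begin{rem}
In \cite{BSZ}, $\Psi^0$ is introduced as the growth rate of the mean number of pairs, and is then identified with the formula above. The identification is not used below, but it also follows from \eqref{KR2}. We only need $|\det(x_i-W_i)|\ge e^{N\omega_1(x_i)-o(N)}$ with conditional probability tending to $1$, for $q_i=1$ and $x_i>2s$. The block of $W_i$ orthogonal to both points is unaffected by the conditioning, so (F2) applies to it. The remaining diagonal entry is conditionally independent of the other entries and has variance $c_r/N$. Here $c_r>0$ because, in the coordinates used above, adding $v_1v_2((v_1+v_2)^{p-2}-(v_1+v_2)^{p'-2})$ to $h$ changes this entry and preserves the conditioning. So the Schur complement exceeds $1/N$ in absolute value with probability tending to $1$.
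\end{rem}

By Lemma~\ref{lem:KR}(a) and \eqref{concave}, uniformly for bounded $t\in\R$,
\begin{equation}\label{tail}
\E\,\#\{n\ q\text{-critical}:\ h(qn)\ge E_0(q)+t\}\le e^{-N\kappa_qt+o(N)} .
\end{equation}
Likewise, for each $\zeta>0$, w.o.p.\ every $q$-critical point has $\Theta_q(z)\ge-\zeta$, and therefore
\begin{equation}\label{types}
\kappa_q\big(u-E_0(q)\big)+c|z-z_0(q)|^2\le\zeta .
\end{equation}

\begin{cor}\label{cor:transfer}
Let $a>0$. Suppose that $\PP_{q,z}(\mathcal A)\ge1-e^{-aN}$ for large $N$ and all $z$ in a neighborhood of $z_0(q)$. Then for all small $\epsilon$, w.o.p.\ every point of $\CC_q(\epsilon)$ has property $\mathcal A$.
\end{cor}

\begin{proof}
By \eqref{types}, w.o.p.\ all these points have $|z-z_0(q)|\le C\sqrt\epsilon$. By Lemma~\ref{lem:KR}(a) with $\alpha=2$, the mean number of such points without $\mathcal A$ is at most $e^{N(\kappa_q\epsilon-a/2)+o(N)}$.
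\end{proof}

\section{Deep level sets and matching of moments: proof of Theorem \ref{thm:GS}}

We first fix some constants. The function
\[
\ell(t)=\tfrac12\log(2t)+s^2t^2-x_0t
\]
will be the scaling limit of $\Lambda$. It has $\ell''<0$ on $(0,\frac1{2s})$, and $\ell'(\frac1{2s})=2s-x_0<0$. So it has a unique maximizer $t_\star$ in that interval. Fix $t_1\in(t_\star,\frac1{2s})$ and put
\[
\Delta=\ell(t_\star)-\ell(t_1)>0,\qquad b=\frac1{2t_1}+2s^2t_1=x_0+\ell'(t_1)\in(2s,x_0).
\]
Taking $w=2st_1$ in \eqref{Omega} gives $\omega_1(b)=2s^2t_1^2-\log(2t_1)$, that is,
\begin{equation}\label{identity}
-(x_0-b)t_1-\tfrac12-\tfrac12\omega_1(b)=\ell(t_1).
\end{equation}
Next we choose positive constants
\[
1\gg\tau\gg\rho\gg\eta\gg1-q_0\gg1/\beta_0 ,
\]
each small enough in terms of $\nu$ and the preceding ones. All radii below lie in $[q_0,1]$. Put
\[
U=\{z:|z-z_0|\le\rho\},\qquad\cp(n)=\{\sigma\in S:\sigma\cdot n\ge1-\tau\}.
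\]
A \emph{$q$-well} is a $q$-critical point with type in $U$ for which
\[
\|h\|\le L,\qquad W<b,\qquad\det(b-W)\ge e^{N(\omega_1(b)-\Delta)} .
\]
By (F2) and \eqref{L}, there is $c_0>0$ depending only on $\nu$ such that, for large $N$,
\begin{equation}\label{wellprob}
\PP_{q,z}(n\text{ is a }q\text{-well})\ge1-e^{-c_0N},\qquad z\in U .
\end{equation}
At a $q$-well, Taylor's formula gives, for $y\perp n$ and within the unit ball,
\begin{equation}\label{taylor}
h\big((q+t)n+y\big)\le u+xt+\tfrac12y^TWy+C\big(t^2+|t||y|+|y|^3\big).
\end{equation}

\begin{lem}\label{lem:wells}
\begin{enumerate}
\item[(a)] Distinct $q$-wells have disjoint caps. On the boundary of such a cap, $h(q'\sigma)<E_0-2\eta$ for all $q'\in[q_0,1]$.
\item[(b)] W.o.p., every $q$-critical point with $u\ge E_0-2\eta$ is a $q$-well, there are at most $e^{C\rho N}$ $q$-wells, and their caps cover $\{\sigma\in S:h(\sigma)\ge E_0-\eta\}$.
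\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $n$ be a $q$-well and $r=\sigma\cdot n\ge1-4\tau$. Apply \eqref{taylor} with $t=-q(1-r)$ and $|y|^2\le2q(1-r)$ to get
\[
h(q\sigma)\le u-\big(q(x-b)-C\sqrt\tau\big)(1-r)\le u-c(1-r).
\]
Two wells with intersecting caps have overlap at least $1-4\tau$. If they were distinct, each would be strictly higher than the other. On the boundary of a cap, $h(q'\sigma)\le E_0+\rho-c\tau+L(1-q_0)<E_0-2\eta$.

(b) By \eqref{types} with $\zeta=\eta$, w.o.p.\ every $q$-critical point with $u\ge E_0-2\eta$ has type in $U$. Since $\Theta_q\le C\rho$ on $U$, the first two claims follow from Lemma~\ref{lem:KR}(a), \eqref{wellprob} and Markov's inequality. If $h(\sigma)\ge E_0-\eta$ and $\|h\|\le L$, then $h(q\sigma)>E_0-2\eta$. Maximize $h(q\,\cdot)$ over the connected component of $\sigma$ in $\{h(q\,\cdot)\ge E_0-2\eta\}$. The maximizer is $q$-critical, hence a $q$-well. By (a), its cap contains the whole component.
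\end{proof}

The assumptions on $\Psi^0$ enter only through the next lemma.

\begin{lem}\label{lem:pairs}
For $|r|\le1-\tau$ and $z_1,z_2\in U$,
\[
\Psi_{q_1,q_2}(r,z_1,z_2)\le\Theta_{q_1}(z_1)+\Theta_{q_2}(z_2)-c_\tau r^2 .
\]
\end{lem}

\begin{proof}
Up to the factor $1/N$, the covariances between $z_1$ and $z_2$ are $\nu(q_1q_2r)$ and its derivatives in $q_1,q_2$. They are $O(r^2)$, since $\nu(0)=\nu'(0)=0$. Similarly, the covariances between a type and the spherical gradient at the other point are $O(r)$. Hence $\Sigma(r)=\Sigma_{q_1}\oplus\Sigma_{q_2}+O(r^2)$, and the smooth function $\Psi_{q_1,q_2}-\Theta_{q_1}-\Theta_{q_2}$ is $O(r^2)$. Its quotient by $r^2$ thus extends to a function that is continuous in all variables. At $q_i=1$, $z_i=z_0$ the quotient is $\Psi^0(r)/r^2$. By Condition M this is negative on $[-1+\tau,1-\tau]$, including at $r=0$. The lemma follows by compactness.
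\end{proof}

\begin{prop}\label{prop:GS}
For every $\epsilon>0$, w.o.p.\ $|\max_Sh(q\,\cdot)-E_0(q)|<\epsilon$, and so $\CC_q(\epsilon)\neq\emptyset$. Moreover, $E_0'(q)=x_0(q)$.
\end{prop}

\begin{proof}
The upper bound follows from \eqref{tail}. Let $D\subset U$ be a closed disc of small radius $\epsilon$ around $z_0(q)$, put $\bar\Theta=\sup_D\Theta_q\ge0$, and let $X$ count the $q$-wells with type in $D$. By Lemma~\ref{lem:KR}(b) and \eqref{wellprob}, $\E X\ge e^{N\bar\Theta-o(N)}$. For a given $n$, at most two wells have overlap at least $1-\tau$ in absolute value with $n$, because the cap of such a well contains $n$ or $-n$. Lemmas~\ref{lem:KR}(c) and~\ref{lem:pairs} therefore give
\[
\E X^2\le2\E X+e^{2N\bar\Theta+o(N)}\le e^{o(N)}(\E X)^2 .
\]
So $\PP(X>0)\ge e^{-o(N)}$, and by (F1), w.o.p.\ $\max_Sh(q\,\cdot)\ge E_0(q)-2\epsilon$.

By \eqref{types}, the type of a maximizer $n$ tends to $z_0(q)$ in probability. Expanding $h(q'n)$ around $q$ gives $E_0(q')\ge E_0(q)+x_0(q)(q'-q)-L(q'-q)^2$ for all $q,q'\in[q_0,1]$. As $z_0(\cdot)$ is smooth, $E_0'=x_0$.
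\end{proof}

Theorem~\ref{thm:GS} follows from the case $q=1$ and the Borel--Cantelli lemma.

\section{The weight function and the lower bound on the free energy}\label{sec:lower}

We have $E_0'(1)=x_0$ and $\xi_q(1)=2s^2(1-q)^2+O((1-q)^3)$. So as $\beta\to\infty$,
\[
\Lambda(1-t/\beta)-\beta E_0+\tfrac12\log\beta-\ell(t)\longrightarrow0
\]
uniformly on $(0,t_1]$, together with two derivatives in $t$. Put $r_1=1-t_1/\beta$. For $\beta\ge\beta_0$ it follows that $\Lambda$ has exactly one critical point $\qs$ in $[r_1,1)$, that $\beta(1-\qs)\to t_\star$, and that $\Ls:=\Lambda(\qs)$ satisfies
\begin{gather}
\Ls=\beta E_0-\tfrac12\log\beta+\ell(t_\star)+o_\beta(1),\label{Lstar}\\
\Lambda(r)\le\Ls-c\beta^2(r-\qs)^2,\qquad r_1\le r<1 .\label{Lconcave}
\end{gather}
Here $o_\beta(1)\to0$ as $\beta\to\infty$. The power series $\xi_q$ has nonnegative coefficients and starts at order two, and $\beta^2\xi_{\qs}(1)\to2s^2t_\star^2<\frac12$. Hence
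\begin{equation}\label{RS}
\beta^2\xi_{\qs}(t)\le(\tfrac12-c)t^2,\qquad|t|\le1 .
\end{equation}

In the rest of this section and in the next, $\beta\ge\beta_0$ and $q=\qs$.

\begin{prop}\label{prop:lower}
For every $\delta>0$, w.o.p.\ $Z(S)\ge e^{N(\Ls-\delta)}$.
\end{prop}

\begin{proof}
Let $d\theta$ be the uniform probability measure on $S_n=S\cap n^\perp$, and define a random measure on $S_n$ by
\[
Y_n(d\theta)=\exp\Big(N\beta\big[h(qn+\sqrt{1-q^2}\,\theta)-h(qn)\big]-\tfrac12N\beta^2\xi_q(1)\Big)d\theta .
\]
In the coordinates $\sigma=rn+\sqrt{1-r^2}\,\theta$ we have $d\sigma=e^{o(N)}(1-r^2)^{(N-3)/2}dr\,d\theta$. Suppose that $\|h\|\le L$ and $n\in\CC_q(\epsilon)$, with $\epsilon<(1-q)/2$. Then for large $N$ and all Borel $A\subset S_n$,
\begin{equation}\label{band}
Z\{\sigma\in\Band_q(n,\epsilon):\theta\in A\}=e^{N(\Ls+O_\beta(\epsilon))}\,Y_n(A).
\end{equation}
Under $\PP_{q,z}$, by \eqref{mean} and \eqref{cov}, the bracket in the definition of $Y_n$ is a centered field with covariance $\xi_q(\theta\cdot\theta')/N$, whatever $z$ is. So $\E_{q,z}Y_n(S_n)=1$. By \eqref{RS}, for every $\lambda\ge0$,
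\begin{equation}\label{second}
\E_{q,z}Y_n^{\otimes2}\{|\theta\cdot\theta'|\ge\lambda\}\le C\sqrt N\int_{\lambda\le|t|\le1}(1-t^2)^{\frac{N-4}2}e^{N\beta^2\xi_q(t)}dt\le C\sqrt Ne^{-c\lambda^2N}.
\end{equation}
With $\lambda=0$, the Paley--Zygmund inequality gives $\PP_{q,z}(Y_n(S_n)\ge\frac12)\ge c/\sqrt N$. By (F1) and Corollary~\ref{cor:transfer}, for small $\epsilon$, w.o.p.\ $Y_n(S_n)\ge e^{-\delta N/2}$ for all $n\in\CC_q(\epsilon)$. This set is w.o.p.\ nonempty by Proposition~\ref{prop:GS}, and \eqref{band} finishes the proof.
\end{proof}

\section{The upper bound: proof of Theorem \ref{thm:support}}\label{sec:upper}

\begin{prop}\label{prop:upper}
For every $\epsilon>0$ there is $a>0$ such that, w.o.p.,
\[
Z\Big(S\setminus\bigcup_{n\in\CC_q(\epsilon)}\Band_q(n,\epsilon)\Big)\le e^{N(\Ls-a)} .
\]
\end{prop}

\begin{proof}
By \eqref{Lstar}, the set $\{h<E_0-\eta\}$ has weight at most $e^{N\beta(E_0-\eta)}\le e^{N(\Ls-1)}$. By Lemma~\ref{lem:wells}(b), the rest of $S$ is w.o.p.\ covered by the caps of the $q$-wells. We split each cap according to $r=\sigma\cdot n$.

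\smallskip\noindent\emph{The outer part, $1-\tau\le r\le r_1$.}
Write $\sigma=rn+y$. Then $|r-q|\le1-r$ and $|y|^2\le2(1-r)$, so \eqref{taylor} gives
\[
h(\sigma)\le u+x(1-q)-(x-b-C\sqrt\tau)(1-r)-\tfrac12y^T(b-W)y .
\]
W.o.p.\ all wells have $u\le E_0(q)+\rho/\beta$. Also $|x-x_0|\le\rho$, $\beta(1-r)\ge t_1$ and $E_0'(1)=x_0$. Hence
\[
\beta h(\sigma)\le\beta E_0-(x_0-b)t_1+C\sqrt\tau-\tfrac\beta2y^T(b-W)y .
\]
On the cap, $d\sigma=e^{o(N)}(N/2\pi e)^{N/2}dy$, and
\[
\int_{n^\perp}e^{-N\beta y^T(b-W)y/2}dy=\Big(\frac{2\pi}{N\beta}\Big)^{\frac{N-1}2}\det(b-W)^{-1/2}.
\]
Use the determinant bound in the definition of a well, sum over the at most $e^{C\rho N}$ wells, and apply \eqref{identity} and \eqref{Lstar}. We find that $\frac1N\log$ of the total weight of the outer parts is at most
\[
\beta E_0-\tfrac12\log\beta+\ell(t_1)+\tfrac\Delta2+C\sqrt\tau+o(1)\le\Ls-\tfrac\Delta4 .
\]

\smallskip\noindent\emph{The inner part, $r_1\le r<1$.}
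Let $\zeta\in(0,1)$ be small. We may restrict to types that satisfy \eqref{types}, and these form a bounded set. Under $\PP_{q,z}$, the variable $h(\sigma)$ has mean $\mu_z(r)$ and variance $V(r)/N$, where by \eqref{cov}
\[
V(r)=\xi_r(1)+\Big[\nu(r^2)-k(r)^T\Sigma_q^{-1}k(r)\Big]+(1-r^2)\Big[\nu'(r^2)-\frac{\nu'(qr)^2}{\nu'(q^2)}\Big].
\]
The brackets are $N$ times the conditional variances of $h(rn)$ and of a derivative of $h$ at $rn$ orthogonal to $n$. Since we condition on $h(qn)$ and $\nabla h(qn)$, Taylor's formula bounds them by $C(r-q)^4$ and $C(r-q)^2$, respectively. Put
\[
w=\beta(r-q),\qquad d=|z-z_0(q)| .
\]
Both $1-r$ and $|r-q|$ are at most $t_1/\beta$, so
\[
\beta^2V(r)\le\beta^2\xi_r(1)+Cw^2/\beta .
\]
Expanding $\mu_z$ and $E_0$ around $q$, and using $E_0'(q)=x_0(q)$, we also have
\[
\beta\mu_z(r)\le\beta E_0(r)+\beta\big(u-E_0(q)\big)+d|w|+Cw^2/\beta .
\]
By \eqref{Lconcave}, the annealed exponent of the section therefore satisfies
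\begin{align*}
\phi_z(r)&:=\beta\mu_z(r)+\tfrac12\log(1-r^2)+\tfrac12\beta^2V(r)\\
&\le\Lambda(r)+\beta\big(u-E_0(q)\big)+d|w|+Cw^2/\beta\ \le\ \Ls+\beta\big(u-E_0(q)\big)+d|w|-cw^2 .
\end{align*}
Add $\Theta_q(z)\le-\kappa_q(u-E_0(q))$ and use \eqref{types}. As $\beta$ is large,
\begin{equation}\label{key}
\Theta_q(z)+\phi_z(r)\le\Ls+\frac{\beta-\kappa_q}{\kappa_q}(\zeta-cd^2)+d|w|-cw^2\le\Ls+C\beta\zeta-c(d^2+w^2).
\end{equation}

If $\sigma$ is outside the union of bands, then $n\notin\CC_q(\epsilon)$ or $|r-q|>\epsilon$. In both cases $d^2+w^2\ge\epsilon^2$. So it suffices to bound the sum of the weights
\[
F(n,h)=Z\{\sigma:\ r\ge r_1,\ d^2+w^2\ge\epsilon^2\}.
\]
By Minkowski's inequality and $V\le1$,
\[
\tfrac1N\log\|F\|_{L^\alpha(\PP_{q,z})}\le\sup_r\phi_z(r)+(\alpha-1)\beta^2+o(1),
\]
where the supremum is over the values of $r$ allowed in $F$. By Lemma~\ref{lem:KR}(a) and \eqref{key},
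\[
\tfrac1N\log\E\sum F\le\Ls-c\epsilon^2+C\beta\zeta+(\alpha-1)\beta^2+o(1).
\]
Choose $\zeta$ and $\alpha-1$ small, and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}]
Fix an integer $j\ge1$ and take $\epsilon=1/j$. By Propositions~\ref{prop:lower} and~\ref{prop:upper}, the mean Gibbs mass outside the bands tends to $0$, uniformly in $\beta\in[\beta_0,\beta_0+j]$. Choose strictly increasing $N_j\ge j$ such that this mass is at most $1/j$ for $N\ge N_j$. Set $\epsilon_N=1/j$ for $N_j\le N<N_{j+1}$. This proves (2).

The upper bound in (1) is \eqref{tail} with $t=-\epsilon_N$. For the lower bound, apply Lemma~\ref{lem:KR}(b) to the open disc of radius $\epsilon_N$ around $z_0(q)$. It gives $\E|\CC_q(\epsilon_N)|\ge\epsilon_N^2e^{-C\epsilon_NN-o(N)}$, and $\epsilon_N\ge1/N$.
\end{proof}

\section{Orthogonality and chaos: proofs of Theorems \ref{thm:states} and \ref{thm:chaos}}

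We first study the overlaps of the centers, and then pass to samples.

\begin{lem}\label{lem:crossing}
Let $q_0\le q'<q\le1$. For small $\epsilon$, w.o.p.\ no cap $\cp(n)$ with $n\in\CC_q(\epsilon)$ contains a point of $\CC_{q'}(\epsilon)$.
\end{lem}

\begin{proof}
Let $M=\max_{\sigma\in\cp(n)}h(q'\sigma)$ and $m_N(z)=\E_{q,z}M$. By \eqref{mean}, $m_N$ is $C$-Lipschitz. By (F1) and Corollary~\ref{cor:transfer}, it is enough to prove
\[
\limsup_{N\to\infty}m_N(z_0(q))<E_0(q').
\]
Suppose instead that $m_N(z_0(q))\ge E_0(q')-o(1)$ along a subsequence.

By \eqref{mean}, lowering $x$ by $\lambda>0$ adds $\lambda f(v\cdot n)$ to the field, where $f=\mu_{(0,-1)}$. We have $f(q)=0$, $f'(q)=-1$ and $|f''|\le C$. Since $\tau$ and $1-q_0$ are small, $f\ge\delta:=(q-q')/2$ on $[q'(1-\tau),q']$. So $M$ increases by at least $\delta\lambda$.

Let $D$ be the disc of radius $\lambda^2$ around $z_0(q)-(0,\lambda)$, with $\lambda$ small. For $z\in D$,
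\[
m_N(z)\ge E_0(q')+\delta\lambda-C\lambda^2-o(1),\qquad\Theta_q(z)\ge-C\lambda^2,
\]
the latter because $\partial_x\Theta_q(z_0(q))=0$. By (F1), \eqref{wellprob} and Lemma~\ref{lem:KR}(b), the mean number of $q$-wells with $M\ge E_0(q')+\delta\lambda/2$ is at least $e^{-C\lambda^2N-o(N)}$ along the subsequence.

By Lemma~\ref{lem:wells}(a), the caps of these wells are disjoint, and in each of them $M$ is attained at an interior point, which is $q'$-critical. So by \eqref{tail} the same mean number is at most $e^{-\kappa_{q'}\delta\lambda N/2+o(N)}$. For small $\lambda$ this is a contradiction.
\end{proof}

\begin{prop}\label{prop:centers}
Let $q,q'\in[q_0,1]$ and $\delta>0$. For small $\epsilon$, w.o.p.\ all $n\in\CC_q(\epsilon)$ and $n'\in\CC_{q'}(\epsilon)$ satisfy $|n\cdot n'|\le\delta$, unless $q=q'$ and $n'=\pm n$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:wells}(b), w.o.p.\ all these points are wells. Put $r=n\cdot n'$. By Lemmas~\ref{lem:KR}(c) and~\ref{lem:pairs} and \eqref{concave}, the mean number of such pairs of wells with $\delta\le|r|\le1-\tau$ is at most $e^{N(C\epsilon-c_\tau\delta^2)+o(N)}$, so w.o.p.\ there are none. If $r\ge1-\tau$, then $q=q'$ by Lemma~\ref{lem:crossing}, and $n=n'$ by Lemma~\ref{lem:wells}(a).

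It remains to treat $r\le-1+\tau$. If $\nu$ is even, so is $h$, and we replace $n'$ by $-n'$. Otherwise, split $h=h_e+h_o$ into its independent even and odd parts. At a maximizer of $h_e$ on $S$, the value of $h_o$ is a centered Gaussian, independent of $h_e$, with variance $\nu_o/N$, where $\nu_o=\sum_{p\text{ odd}}\gamma_p^2>0$. So for $t>0$, by \eqref{tail},
\[
\PP\big(\max_Sh_e\ge E_0-t\big)\,e^{-2t^2N/\nu_o-o(N)}\le\PP\big(\max_Sh\ge E_0+t\big)\le e^{-\kappa_1tN+o(N)} .
\]
Taking $t=\kappa_1\nu_o/4$, we get $\max_Sh_e<E_0-c$ w.o.p. But when $\|h\|\le L$, a pair with $r\le-1+\tau$ gives $h_e(n)=\frac12(h(n)+h(-n))\ge E_0-C\sqrt\tau$. As $\tau$ is small, w.o.p.\ there is no such pair.
\end{proof}

\begin{lem}\label{lem:direction}
Let $\beta\ge\beta_0$, $q=\qs$ and $\delta>0$. There is $a>0$ such that for all small $\epsilon$, w.o.p., for all $n\in\CC_q(\epsilon)$ and all $v\in S$,
\[
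G_{N,\beta}\{\sigma\in\Band_q(n,\epsilon):\ |(\sigma-qn)\cdot v|>2\delta\}\le e^{-aN}.
\]
\end{lem}

\begin{proof}
For $\epsilon\le\delta$, a point of this set has $|\theta\cdot v|>\delta$ in the coordinates of Section~\ref{sec:lower}. Let $A$ be one of the two sets $\{\pm\theta\cdot v>\delta\}$. If $Y_n(A)>0$, the normalized restriction of $Y_n$ to $A$ has a barycenter of norm at least $\delta$. Two independent samples from it then have mean overlap at least $\delta^2$. Overlaps are at most $1$, so
\[
\tfrac12\delta^2\,Y_n(A)^2\le Y_n^{\otimes2}\{\theta\cdot\theta'\ge\delta^2/2\}.
\]
The right side does not involve $v$. By \eqref{second}, Markov's inequality and Corollary~\ref{cor:transfer}, w.o.p.\ it is at most $e^{-c\delta^4N}$ for all $n\in\CC_q(\epsilon)$. Now apply \eqref{band} and Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:states} and \ref{thm:chaos}]
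Let $\beta,\beta'\ge\beta_0$, possibly equal, and put $q=\qs(\beta)$ and $q'=\qs(\beta')$. The bands and the sets of centers increase with $\epsilon$, so we may replace $\epsilon_N,\epsilon_N'$ by a small fixed $\epsilon$. By \eqref{tail}, w.o.p.\ $\CC_q(\epsilon)$ and $\CC_{q'}(\epsilon)$ have at most $e^{C\epsilon N}$ points.

Given $h$, the samples are independent. Apply Lemma~\ref{lem:direction} to $\sigma$ with $v=\sigma'$, and to $\sigma'$ with $v=n$. Since $a$ does not depend on $\epsilon$, we can take a union bound over the centers. With probability tending to $1$, for all centers $n,n'$ whose bands contain $\sigma,\sigma'$ respectively,
\[
|\sigma\cdot\sigma'-qq'\,n\cdot n'|\le|(\sigma-qn)\cdot\sigma'|+|n\cdot(\sigma'-q'n')|\le4\delta .
\]
This also holds for $n'=-n$, when the last term is at most $\epsilon$ by the definition of a band. As $\delta$ is arbitrary, Proposition~\ref{prop:centers} gives Theorem~\ref{thm:states}. It also gives Theorem~\ref{thm:chaos}, once we know that $\beta\ne\beta'$ implies $q\ne q'$.

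Suppose that $\beta\neq\beta'$ and $q=q'$. The equation $\Lambda'(q)=0$ reads
\[
\beta^2q(1-q^2)\nu''(q^2)-\beta x_0(q)+\frac q{1-q^2}=0 .
\]
Then $\beta$ and $\beta'$ are the two roots of this quadratic, so $\beta\beta'(1-q^2)^2\nu''(q^2)=1$. But \eqref{RS} gives $\beta^2(1-q^2)^2\nu''(q^2)=\beta^2\xi_q''(0)<1$, and likewise for $\beta'$. This is a contradiction.
\end{proof}

\end{document}
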